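# The Order of a Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A representer theorem confines the output of a learning algorithm to a span of functions, each determined by one training point or, for tensor kernels, by $r$ of them. We ask what can be learned inside such a span when the kernel, the cost and the regularizer are all chosen freely. For squared loss, we prove that every smooth family of classifiers with $d$ effective parameters requires $r\ge d$. For semialgebraic families with $d$ parameters, all effective, this is exact. In particular, whatever the sample size, no kernel method estimates halfplanes in the plane appreciably better than the zero function under all input distributions. For classification error, we construct a class of VC dimension 2 on which every kernel method is reduced to guessing. This dimension is the smallest possible.

## 1 Introduction

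The representer theorem of Kimeldorf and Wahba [17] was extended by Schölkopf, Herbrich, Smola and Williamson [22] to an arbitrary cost of the values $f(x_1),\dots,f(x_m)$, plus any strictly increasing function of a reproducing kernel Hilbert space norm. Every minimizer then has the form $\sum_i\alpha_i k(x_i,\cdot)$. The authors proposed this as a recipe for designing algorithms, and later work determined which regularizers admit such a theorem [3, 10].

The recipe leaves three things to the designer: the kernel, the cost and the function of the norm. Is that enough to learn a given class of targets? We show that it fails already for halfplanes. We also determine how the representer theorem would have to change: for a nondegenerate family with $d$ parameters, the terms of the expansion must depend on $d$ training points at once.

The rest of this section fixes the model. Section 2 treats squared loss and gives examples. Section 3 treats classification error, and Section 4 discusses the scope of the results.

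### 1.1 Kernel Expansions

Let $\mathcal X$ be a nonempty set, and write $[m]=\{1,\dots,m\}$.

**Definition 1 (Dictionary)** *A dictionary of order $r\ge1$ and size $s$ is a list of arbitrary functions $k_1,\dots,k_s:\mathcal X^{r+1}\to\mathbb R$. Its expansions over $x=(x_1,\dots,x_m)$ form the space*

$$V(x)=\operatorname{span}\{k_p(x_{i_1},\dots,x_{i_r},\cdot): p\in[s],\ i_1,\dots,i_r\in[m]\}.\tag{1}$$

We assume no symmetry, positivity, continuity or boundedness. A kernel may ignore some of its arguments, so lower orders and fixed features are included. Order 1 contains the outputs of all algorithms covered by the nonparametric and semiparametric theorems of [22]. It also contains multiple kernel learning with finitely many kernels, and learning with similarity functions [4]. Higher orders arise from $\ell^p$ regularization [21].

### 1.2 ... and Learning with Them

A *class* $\mathcal H$ is a set of functions $h:\mathcal X\to\{\pm1\}$. A learner receives independent points $x_i\sim D$ with labels $h(x_i)$, where $h\in\mathcal H$ and $D$ are unknown. To avoid questions of measurability, all distributions have finite support. This only strengthens our lower bounds. We put $\operatorname{sgn}0=-1$.

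The *squared loss* of $f$ is $\|f-h\|^2_{L^2(D)}$, and its *classification error* is $D\{\operatorname{sgn}f\ne h\}$.

**Definition 2 (Order of a class)** *For either loss, the order of $\mathcal H$ is the least $r\ge1$ with the following property. For every $\varepsilon>0$ there are a sample size $m$, a dictionary of order $r$, and a learner with output in $V(x)$ whose expected loss is at most $\varepsilon$ for all $h\in\mathcal H$ and all $D$.*

Our lower bounds concern the quantities

$$A_2(h,D)=\mathbb E_{x\sim D^m}\min_{f\in V(x)}\|f-h\|_{L^2(D)}^2,\qquad A_{01}(h,D)=\mathbb E_{x\sim D^m}\min_{f\in V(x)}D\{\operatorname{sgn}f\neq h\}.\tag{2}$$

Here the coefficients are chosen with full knowledge of $h$ and $D$. No cost function or regularizer can do better.

A *smooth family* consists of the functions $h_\theta=\operatorname{sgn}F(\cdot,\theta)$, $\theta\in\Theta$, where $\mathcal X$ and $\Theta$ are open subsets of Euclidean spaces and $F$ is continuously differentiable. We count its effective parameters by the independent ways in which a decision boundary can move.

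**Definition 3 (Rank)** *A smooth family has rank at least $d$ if there are a parameter $\theta^*$ and an infinite sequence of distinct points $\xi_1,\xi_2,\dots$ such that*

$$F(\xi_\ell,\theta^*)=0,\qquad \nabla_xF(\xi_\ell,\theta^*)\ne0,$$

*and any $d$ of the vectors $a_\ell=\nabla_\theta F(\xi_\ell,\theta^*)$ are linearly independent.*

## 2 The Order Theorem

Our first main result says that expansions whose order is below the rank are useless in the worst case. For comparison, the zero function has squared loss 1.

**Theorem 4 (Order Theorem)** *Let $\mathcal H$ be a smooth family of rank at least $r+1$. For all $m,s\in\mathbb N$ and $\varepsilon>0$ there is a finite list of pairs $(h,D)$, with $h\in\mathcal H$, such that for every dictionary of order $r$ and size $s$, the average of $A_2(h,D)$ over the list is at least $1-\varepsilon$.*

Some comments are in order before the proof. The list is fixed before the dictionary. The theorem therefore covers kernels that depend on $m$, and random kernels. It also covers the use of unlabeled points as centers, if these are counted in $m$.

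The standard lower bounds for kernel regression are dimension counts under one fixed input distribution [5, 23, 25, 16, 12]. See [9] for other losses, and [13] for suboptimal rates on discontinuous targets. Kamath, Montasser and Srebro [16] observe that, under a fixed distribution, the number of features needed is bounded in terms of the VC dimension and the accuracy. Such arguments thus give a finite bound for any one VC class. Theorem 4 gives an infinite bound, already in two dimensions. To our knowledge it is new even for halfplanes.

To obtain it, we let $D$ depend on the target. The sample points then nearly reveal the target, and we must use the fact that each basis function sees only $r$ of them. The main obstacle is cancellation: huge multiples of nearly dependent basis functions might add up to something that resembles none of them. The following lemma removes this obstacle.

**Lemma 5 (Removal of cancellation)** *For all $q,\kappa\in\mathbb N$ and $\eta>0$ there is a constant $C$ with the following property. Let $w=(w_0,w_1,\dots,w_q)$ have independent coordinates, each with finitely many values. For $i\in[q]$, let $V_i(w)$ be a subspace of a fixed real normed space, of dimension at most $\kappa$, that does not depend on $w_i$.*

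*Then there are subspaces $U_i(w)$, of dimension at most $C$ and not depending on $w_i$, such that with probability at least $1-\eta$, every $f\in\sum_iV_i(w)$ can be written as*

$$f=\sum_{i=1}^q u_i,\qquad u_i\in U_i(w),\qquad \|u_i\|\le C\|f\|.\tag{3}$$

**Proof.** We combine Auerbach's maximal-volume basis with a leave-one-out argument.

Let $V,Z_0,\dots,Z_K$ be finite-dimensional subspaces with $\dim V\le\kappa$. We claim that all but at most $\kappa$ indices $j$ satisfy

$$\operatorname{dist}\Big(v,\sum_{l\ne j}Z_l\Big)\le\kappa\operatorname{dist}(v,Z_j)\quad\text{for all }v\in V.\tag{4}$$

For $\rho>0$, the sets $Q_j=\{v\in V:\operatorname{dist}(v,Z_j)+\rho\|v\|\le1\}$ are compact neighborhoods of zero in $V$. Choose a basis of $V$ from $\bigcup_jQ_j$ whose determinant has maximal absolute value. By Cramer's rule, every vector in the union has coordinates in $[-1,1]$.

For each basis vector, select one index $j$ such that $Q_j$ contains it. If $j$ is never selected, every basis vector is within distance 1 of $\sum_{l\neq j}Z_l$. By homogeneity, (4) then holds with the extra term $\kappa\rho\|v\|$ on the right. An index that violates (4) also violates this weaker inequality once $\rho$ is small. It must then be among the at most $\kappa$ selected indices, which proves the claim.

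We now use induction on $q$. For $q=1$, take $U_1=V_1$. For $q>1$, write $w=(w',w_q)$. Choose $K$ with $\kappa/(K+1)\le\eta/2$. Let $\omega_0=w_q$, and let $\omega_1,\dots,\omega_K$ be fresh independent copies of $w_q$. Apply the claim to

$$V=V_q(w),\qquad Z_j=\sum_{i<q}V_i(w',\omega_j).$$

The space $V$ depends only on $w'$, and given $w'$ the $Z_j$ are exchangeable. Hence (4) fails for $j=0$ with probability at most $\eta/2$. Fix values of $\omega_1,\dots,\omega_K$ for which the probability of failure, now over $w$ alone, is still at most $\eta/2$. Define

$$U_q(w)=V+\sum_{j=1}^KZ_j,\qquad V_i'(w)=V_i(w)+\sum_{j=1}^KV_i(w',\omega_j)\quad(i<q).$$

Then $U_q$ does not depend on $w_q$, and $V_i'$ does not depend on $w_i$. Their dimensions are bounded in terms of $q,\kappa,\eta$.

Suppose that (4) holds for $j=0$, and let $f=v+g$ with $v\in V$ and $g\in Z_0$. Since $\operatorname{dist}(v,Z_0)\le\|f\|$, there is $g'\in\sum_{j\ge1}Z_j$ with $\|v-g'\|\le\kappa\|f\|$. Put $u_q=v-g'\in U_q(w)$. The remainder $f-u_q=g+g'$ lies in $\sum_{i<q}V_i'(w)$ and has norm at most $(\kappa+1)\|f\|$. To decompose it, apply the induction hypothesis to the spaces $V_i'$, with failure probability $\eta/2$ and with $w_q$ absorbed into $w_0$. ■

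The rest of the argument uses two known ideas. We parametrize the target so that each basis function is blind to one variable, as in the number-on-the-forehead model of communication [8]. We then apply the boundedness of the Hilbert transform, which also underlies the margin bound for thresholds on a line [11].

**Proof of Theorem 4.** Increasing $m$ can only decrease $A_2$, so assume $m\ge r$. Fix $\eta\in(0,1)$ with $2\eta+\sqrt{2\eta}\le\varepsilon/2$, and fix an integer $L\ge m/\eta$. A large integer $N$ will be chosen last.

*The targets.* For each $r$-element set $I\subset[L]$, choose a vector $b_I$ such that

$$\langle a_\ell,b_I\rangle=0\quad(\ell\in I),\qquad|\langle a_\ell,b_I\rangle|\ge1\quad(\ell\in[L]\setminus I).$$

This is possible because no $a_\ell$ with $\ell\notin I$ lies in the span of $\{a_i:i\in I\}$. Let the variables $w_I$ be independent and uniform on $[N]$, and set

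$$b(w)=\sum_Iw_Ib_I,\qquad\tau_\ell(w)=\big\lfloor\langle a_\ell,b(w)\rangle+\tfrac12\big\rfloor.$$

As a function of $w_I$ alone, $\tau_\ell$ is constant if $\ell\in I$ and injective if $\ell\notin I$. There is an integer $R$, independent of $N$, such that $|\tau_\ell(w)|+N\le RN$ always.

Let $G=[L]\times\{-RN,\dots,RN\}$. Choose vectors $n_\ell$ with $\langle\nabla_xF(\xi_\ell,\theta^*),n_\ell\rangle=1$. For small $\delta>0$, identify $(\ell,v)\in G$ with the point $\xi_\ell+\delta vn_\ell\in\mathcal X$. These points are distinct. Let $h_w$ be the classifier with parameter $\theta^*-\delta b(w)$. Then

$$F\big(\xi_\ell+\delta vn_\ell,\ \theta^*-\delta b(w)\big)=\delta\big(v-\langle a_\ell,b(w)\rangle\big)+o(\delta).$$

There are only finitely many triples $(\ell,v,w)$. We can therefore fix $\delta$, depending on $N$, so that

$$h_w(\ell,\tau_\ell(w)+t)=\operatorname{sgn}t\qquad\text{for all integers }t\text{ with }1\le|t|\le N.\tag{5}$$

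*The distributions.* Put $\lambda_N=\sum_{t=1}^N1/t$. Draw $\ell$ uniformly from $[L]$, and independently draw $t\in\{\pm1,\dots,\pm N\}$ with probability $1/(2\lambda_N|t|)$. Let $P_w$ be the law of $(\ell,\tau_\ell(w)+t)$. With $\nu$ the uniform distribution on $G$, define

$$D_w=\Big(1-\frac\eta m\Big)P_w+\frac\eta m\,\nu .$$

Our list consists of the pairs $(h_w,D_w)$.

Fix a dictionary, and restrict all functions to $G$. Let $f$ be the orthogonal projection of $h_w$ onto $V(x)$ in $L^2(D_w)$. The minimal squared loss is $1-\gamma$, where

$$\gamma=\langle f,h_w\rangle_{L^2(D_w)}=\|f\|^2_{L^2(D_w)}\le1.$$

In particular $\|f\|_{L^2(\nu)}\le\sqrt{m/\eta}$. We must show that $\mathbb E\gamma\le\varepsilon$, with the expectation over $w$ and $x$.

*Decomposing $f$.* With probability at least $1-\eta$, all sample points come from the component $P_w$. They then have the form $x_i=(\ell_i,\tau_{\ell_i}(w)+t_i)$. This event and the pairs $(\ell_i,t_i)$ are independent of $w$, and we condition on them. Choose a set $J\subset[L]$ of size $m$ containing all $\ell_i$.

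For each $r$-element set $I\subset J$, let $V_I(w)$ be the span of those basis functions in (1) for which $\ell_{i_1},\dots,\ell_{i_r}\in I$. This space does not depend on $w_I$ and has dimension at most $sm^r$. Moreover $V(x)=\sum_IV_I(w)$.

Apply Lemma 5 in $L^2(\nu)$, collecting the variables $w_I$ with $I\not\subset J$ into $w_0$. It provides spaces $U_I(w)$ and a constant $C$ independent of $N$ and of the dictionary. Choose an orthonormal basis $(e_{I,j})_j$ of $U_I(w)$ that does not depend on $w_I$. Outside an event of probability at most $\eta$,

$$f=\sum_{I,j}\beta_{I,j}e_{I,j},\qquad|\beta_{I,j}|\le C\sqrt{m/\eta},\tag{6}$$

with at most $C\binom mr$ terms.

*Bounding the correlation.* Extend functions on $G$ by zero to $[L]\times\mathbb Z$, and put

$$Te(\ell,v)=\sum_{1\le|t|\le N}\frac{e(\ell,v+t)}{t}.$$

The component $\nu$ and the part of $P_w$ with $\ell\in J$ together carry mass at most $2\eta$ in $D_w$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2\eta}$ to $\gamma$. Applying (5) to the rest gives

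$$\gamma\le\sqrt{2\eta}+\frac1{2\lambda_NL}\sum_{\ell\notin J}\big|Tf(\ell,\tau_\ell(w))\big|.\tag{7}$$

The operator $T$ is a convolution in $v$ with Fourier multiplier $2i\sum_{t\le N}\sin(t\varphi)/t$. These classical sums are bounded uniformly in $N$ and $\varphi$. So the norm of $T$ on $\ell^2$ is at most an absolute constant $c_0$.

Let $\ell\notin J$, and fix all variables except $w_I$. Then $e_{I,j}$ is a fixed function with $\sum_Ge_{I,j}^2=|G|\le3LRN$, while $\tau_\ell(w)$ is uniform on $N$ distinct integers. Hence

$$\mathbb E_{w_I}\big|Te_{I,j}(\ell,\tau_\ell(w))\big|\le\Big(\frac1N\sum_{v\in\mathbb Z}|Te_{I,j}(\ell,v)|^2\Big)^{1/2}\le c_0\sqrt{3LR}.\tag{8}$$

We insert (6) into (7), apply (8), and use $\gamma\le1$ on the two exceptional events. This yields

$$\mathbb E\gamma\le2\eta+\sqrt{2\eta}+\frac{c_0C^2\binom mr\sqrt{3LRm/\eta}}{2\lambda_N}.$$

The numerator does not depend on $N$, and $\lambda_N\to\infty$. So $\mathbb E\gamma\le\varepsilon$ for large $N$. ■

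The bound is exact for a wide range of families. Call a smooth family *tame* if $F$ is definable in an o-minimal expansion of the real field. This includes all semialgebraic families.

**Corollary 6 (Order equals number of parameters)** *A tame smooth family with $\Theta\subset\mathbb R^d$ and rank at least $d$ has order exactly $d$ for squared loss.*

**Proof.** Theorem 4 gives the lower bound. For the upper bound we use the compression theorem of Johnson and Laskowski [15]. For an o-minimally definable family with $d$ parameters, it provides finitely many maps $\rho_p$ from sets of at most $d$ points to classifiers, with the following property. Every finite sample labeled by a member of the family is labeled correctly by some $\rho_p(S)$, where $S$ consists of at most $d$ sample points.

Take the kernels $\rho_p(\{x_1,\dots,x_d\})(z)$ and $\rho_p(\emptyset)(z)$. Let the learner output a basis function that fits all labels. As in [18], a given basis function has error above $\varepsilon$ and yet fits the remaining sample points with probability at most $(1-\varepsilon)^{m-d}$. There are $O(m^d)$ basis functions, and the squared loss of each is four times its error. The expected loss is therefore $O(\log m/m)$, uniformly in $h$ and $D$. ■

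Here are some applications.

**Example 7 (Halfspaces and single neurons)** For $n\geq2$, let $F(x,\theta)=x_n-\theta_0-\sum_{j<n}\theta_jx_j$ on $\mathbb R^n$. Take $\theta^*=0$ and $\xi_\ell=(\ell,\ell^2,\dots,\ell^{n-1},0)$. The Vandermonde determinant shows that the rank is at least $n$, so the order is exactly $n$. For $n=2$, every algorithm covered by [22] fails, with every kernel. The same holds for the targets $\tanh(\langle a,x\rangle+b)$ on $\mathbb R^2$, because they approximate any halfplane uniformly on a finite set.

**Example 8 (Analytic families)** Let $F$ be real analytic, as for a sigmoid network. Let $S$ be a connected analytic manifold of positive dimension on which $F(\cdot,\theta^*)=0$ and $\nabla_xF\neq0$. If the vectors $\nabla_\theta F(\xi,\theta^*)$, $\xi\in S$, span $d$ dimensions, then the rank is at least $d$. Indeed, the points whose gradient lies in a given subspace of dimension below $d$ form a nowhere dense subset of $S$, so the $\xi_\ell$ can be chosen one after another. For instance, discs in the plane have order 3, and balls in $\mathbb R^n$, $n\ge 2$, have order $n+1$.

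**Example 9 ($\ell^p$ regularization)** Let $q$ be an even integer and $p=q/(q-1)$. Penalizing the $\ell^p$ norm of the weights of a linear model gives expansions of order $q-1$ [21]. By Example 7, such a method can learn halfspaces in $\mathbb R^n$ under squared loss only if $p\le1+1/n$, whichever feature map it uses.

## 3 Classification

Theorem 4 concerns the function $f$ itself. If only its sign matters, halfplanes are of course easy. We now show that taking signs does not help in general.

**Theorem 10 (Failure at VC dimension $r+1$)** *For every $r\ge1$ there is a class $\mathcal H$ of VC dimension at most $r+1$, on a countable set, with the following property. For all $m,s\in\mathbb N$ and $\varepsilon>0$ there is a finite list of pairs $(h,D)$, with $h\in\mathcal H$, such that for every dictionary of order $r$ and size $s$, the average of $A_{01}(h,D)$ over the list is at least $\frac12-\varepsilon$.*

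For ordinary kernels this is a class of VC dimension 2, which empirical risk minimization learns from $O(\varepsilon^{-1}\log\varepsilon^{-1})$ examples. The dimension cannot be lowered. Every finite class of VC dimension 1 embeds into halfspaces in $\mathbb R^3$ [2], so three fixed features give $A_{01}=0$ on any finite list.

The closest earlier results are those of Ben-David, Eiron and Simon [7] and of Alon, Moran and Yehudayoff [2]. They show that classes of bounded VC dimension may have no embedding into halfspaces of low dimension or large margin. Recent distribution-free separations [6, 20] also concern fixed features. An expansion over the sample, however, needs neither a low-dimensional feature space nor a margin. The special case of Theorem 10 with fixed random features answers in the negative the question in [16] of whether probabilistic dimension complexity is bounded in terms of the VC dimension.

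Like [1, 7], we count sign patterns. A kernel has a free value for every pair of points, so the count succeeds only if the labels carry much more information than the pairs do. This fails for the examples of VC dimension 2 in [2], which come from projective planes, where a pair lies on only one line. We need every relevant pair to lie in many independently labeled sets, without any triple being shattered.

From now on we identify a classifier with the set on which it equals $+1$.

**Proposition 11 (Free labelings)** *Let $2\le d<L$ and $t\ge2$. There is a nonempty finite family of $L$-element sets, called blocks, with the following properties.*

*(i) Every $d$-element subset of a block lies in exactly $t$ blocks.*

*(ii) For every choice of subsets $B^+\subset B$, there are sets $h_B$ with $h_B\cap B=B^+$ such that the class $\{h_B\}$ has VC dimension at most $d$.*

**Proof of Theorem 10.** Put $d=r+1$. For every $L>d$, take the blocks of Proposition 11 with $t=L^d$. For every choice of the sets $B^+$, take the resulting class. Place these countably many classes on disjoint domains, and let $\mathcal H$ be their union.

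The proof below shows that each $(d+1)$-subset $U$ of a member of one class has a $d$-subset that no member of that class contains without containing $U$. This property passes to the disjoint union, so $\mathcal H$ has VC dimension at most $d$.

Fix $m,s,\varepsilon$, put $\kappa=s(1+m^r)$, and let $L\ge\kappa$ be large. Let $M$ be the number of blocks. Our list will consist of the pairs $(h_B,D_B)$, where $D_B$ is uniform on $B$.

By (i), at most $ML^d/t=M$ ordered $d$-tuples, with repetitions allowed, lie inside a block. So at most $sM$ kernel values matter. Choose a sample $x_B\in B^m$ for each block, which can be done in $L^{mM}$ ways. For $f_B\in V(x_B)$, the $ML$ numbers $f_B(z)$, $z\in B$, are polynomials of degree 2 in at most $\kappa M$ variables. These variables are the kernel values and the coefficients.

Warren's theorem [24] states that $n$ real polynomials of degree at most $b$ in $v\le n$ variables have at most $(4ebn/v)^v$ sign vectors without zero entries. Subtracting a small positive constant from every polynomial accounts for our convention $\operatorname{sgn}0=-1$. Thus all dictionaries, samples and coefficients together produce at most

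$$\big(L^m(8eL/\kappa)^\kappa\big)^M\tag{9}$$

arrays $(\operatorname{sgn}f_B(z))_{B,\,z\in B}$.

Choose the sets $B^+$ independently and uniformly. By Hoeffding's inequality, their labels agree with a given array in at least $(\frac12+\varepsilon)ML$ places with probability at most $e^{-2\varepsilon^2ML}$. For large $L$, the product of this bound and (9) is less than 1. Hence there is a choice of the $B^+$ for which every array has average error at least $\frac12-\varepsilon$. ■

It remains to construct the blocks. The first step is the replicated secret sharing scheme of [14]. The second passes to a homology cover in order to make the system locally tree-like, in the spirit of Otto's hypergraph covers [19].

**Proof of Proposition 11.** A *system* is a finite set of points, divided into layers $1,\dots,L$, together with blocks that have one point in each layer. A *face* is a $d$-element subset of a block. The *incidence graph* joins each block to its faces. A point is *higher* than a face if its layer exceeds the layers of all points of that face.

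A walk $B_0,A_1,B_1,A_2,\dots$ in the incidence graph, starting at a block, is *ascending* if:

- it never immediately reverses a step;
- each block $B_j$ with $j\ge1$ has a point higher than $A_j$;
- all points of each $A_{j+1}\setminus A_j$ are higher than $A_j$.

All points of $B_0$ are *born* at the walk of length zero. For $j\ge1$, the points of $B_j$ higher than $A_j$ are born at the walk ending in $B_j$. We will use systems with the following property.

**(U)** No point is born at two different ascending walks from the same block.

Under (U), different ascending walks from $B_0$ have different endpoints. For walks ending in a block, consider its point in layer $L$. For walks ending in a face, consider its highest point, which is born at the preceding block. The walks therefore form a subtree $T$ of the incidence graph, rooted at $B_0$. The *points of $T$* are those born somewhere in $T$. The *branch* of a node consists of that node and its descendants.

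A point is *live* at a face of $T$ if it belongs to the face. It is live at a block of $T$ if it is born there or belongs to the parent face. The children of a block are all faces made of its live points, except its parent.

A point that is live at a node other than its birthplace is also live at the parent of that node. So the nodes at which $u$ is live form a subtree $T_u$. An edge of $T$ belongs to $T_u$ exactly when its face contains $u$. The *bridge* of $u$ and $v$ is the shortest path from $T_u$ to $T_v$, taken to be empty if these subtrees meet. We need one more property.

**(B)** If two such trees have at least $d$ points in common, then any two of their common points have the same bridge in both trees.

*Step 1: a system with (i) and (U).* Consider arrays $a=(a_I)$ with entries in $[t]$, indexed by the $d$-element sets $I\subset[L]$. The block of $a$ has, in layer $\ell$, the point

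$$\big(\ell,\ (a_I)_{I\not\ni\ell}\big).$$

Its face in the layers $I$ determines every entry except $a_I$. Since $L>d$, different arrays give different blocks. This proves (i).

An ascending walk changes entries $a_{I_1},a_{I_2},\dots$, where $\max I_1<\max I_2<\cdots$. If a point in layer $\ell$ is born at this walk, then all $\max I_j<\ell$. The point displays every entry with $\max I<\ell$. Comparing these entries with those of the starting block recovers the walk, which proves (U).

*Step 2: a system with (i), (U) and (B).* Let $E$ be the edge set of the incidence graph of Step 1, with edges oriented from blocks to faces. Let $E_u$ be the set of edges whose face contains $u$. Form the covering graph with nodes $(n,c)$, where $n$ is an old node and $c\in\mathbb Z_3^E$. Join $(B,c)$ to $(A,c+1_e)$ for every edge $e=(B,A)$. Keep one connected component.

If $(n,c)$ and $(n,c')$ both lie in this component, then $c-c'$ is the signed edge count of a closed walk. It is thus a *cycle*, meaning that its boundary is zero. We will use the following fact:

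$$\text{a cycle whose support lies in }E_u\text{ for }d\text{ different points }u\text{ is zero.}\tag{10}$$

Indeed, all edges in its support end at one face, and a star carries no nonzero cycle.

Associate with the node $(n,c)$ the set of new points $\{(u,c|_{E\setminus E_u}):u\in n\}$, each in the layer of its old point $u$. The $d$-subsets of a new block are exactly the sets associated with its neighbors. By (10), different face nodes have different sets. The same follows for block nodes by considering their neighbors. So the covering graph is the incidence graph of a new system, and (i) is inherited.

Ascending walks project and lift uniquely, so (U) is inherited too. By (U) for the old system, each new tree projects isomorphically onto an old tree, and its points project injectively.

To prove (B), take two new trees with at least $d$ common points. Denote their projections by $T,T'$, and the second coordinates of their nodes by $c(n),c'(n)$. Let $S$ be the projection of the set of common points, so that $|S|\ge d$. By the definition of the new points,

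$$c(n)=c'(n')\text{ outside }E_y\qquad\text{for all }y\in S,\ n\in T_y,\ n'\in T'_y.\tag{11}$$

Let $u,v\in S$. If both bridges are empty there is nothing to prove. Otherwise we may assume that the bridge in $T$ runs from $p$ to $q\ne p$. Let the bridge in $T'$ run from $p'$ to $q'$. If it is empty, take $p'=q'\in T'_u\cap T'_v$.

The vectors $c(q)-c(p)$ and $c'(q')-c'(p')$ are the signed indicators of these paths. Both vanish on $E_u\cup E_v$, and by (11) they agree elsewhere. So they are equal. Since $1\ne-1$ in $\mathbb Z_3$, the two paths coincide, with $p=p'$ and $q=q'$.

It remains to compare their lifts. The vector

$$\zeta=c(p)-c'(p)=c(q)-c'(q)$$

is a cycle, and by (11) it is supported in $E_u\cap E_v$. No edge $e\in E_u\cap E_v$ belongs to $T$ or $T'$, because both bridges are nonempty. Hence the $e$-coordinate of $c$ is constant on $T$, and that of $c'$ is constant on $T'$. By (11), $\zeta(e)=0$ unless $e\in E_y$ for every $y\in S$. Now (10) gives $\zeta=0$. The lifted paths therefore coincide, which is (B).

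From now on we work in the new system.

*Step 3: the sets $h_B$.* Let the subsets $B^+$ be given, and let $T$ be the tree rooted at $B_0$. Define a set $h=h_{B_0}$ of points of $T$ recursively:

- a point born at the root belongs to $h$ if and only if it lies in $B_0^+$;
- a point born at another block $B$ belongs to $h$ if and only if it lies in $B^+$ and the parent face of $B$ is contained in $h$.

Then $h\cap B_0=B_0^+$. Call a set *closed* if, whenever it contains a face $A$ of a block $B$, it contains all points of $B^+$ higher than $A$. We record three facts.

(a) *If $u\in h$, then $h$ contains every face between the root and the birthplace of $u$. Consequently, $h$ contains every face on the bridge of any two of its points.*

The parent face of the birthplace lies in $h$ by definition. Its highest point is born at the preceding block, so we can repeat the argument. A bridge is contained in the union of the paths from the root to the two birthplaces.

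(b) *The set $h$ is closed.*

Let $A\subset h$ be a face of a block $B$. In the tree rooted at $B$, all bridges between points of $A$ are empty. By (B), they are empty in $T$ as well. Pairwise intersecting subtrees of a tree have a common node, so all points of $A$ are live at one node of $T$. Thus $A$ is a node of $T$.

Let $u\in B^+$ be higher than $A$. Then $B$ is either a child or the parent of $A$. If it is a child, then $u\in h$ by definition. If it is the parent, the highest point of $A$ is born at $B$ and lies in $h$. So $B$ is the root or its parent face lies in $h$. The point $u$ is also born at $B$, and again $u\in h$.

(c) *A closed set that contains a face $A$ of $T$ contains all points of $h$ born in the branch of $A$.*

This follows by induction along the branch. If $u\in h$ is born at a block in the branch, the parent face of that block lies in $h$. Its points belong to $A$ or are born earlier in the branch, so the closed set contains this face and hence $u$.

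*Step 4: the VC dimension.* Let $U\subset h$ have $d+1$ points. We will find $U'\subset U$ with $d$ points such that every $h'=h_{B'}$ containing $U'$ contains $U$. Then $U$ is not shattered. Any shattered set lies inside some $h_B$, so this completes the proof.

By (B), and by (a) applied to $h'$, we have:

$$\text{if }h'\supset U',\text{ then }h'\text{ contains every face on the bridge in }T\text{ of two points of }U'.\tag{12}$$

Choose a node of $T$, as far from the root as possible, whose branch meets $T_u$ for every $u\in U$. For each $u\in U$, either $u$ is live at this node, or $T_u$ lies within the branch of one of its children.

Suppose first that the node is a face $A$. Some $u\in U$ is not in $A$, so $T_u$ lies in the branch of a child. By the choice of $A$, some $T_v$ with $v\in U$ misses that branch. All points of $A$ are live at the child, so $v\notin A$. Thus $A$ lies on the bridge of $u$ and $v$. Since $d\ge2$, we can choose $U'$ to contain both. Then $A\subset h'$ by (12), and $U\subset h'$ by (b) and (c).

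Suppose now that the node is a block $B$. Put $\pi(u)=\{u\}$ if $u$ is live at $B$. Otherwise let $\pi(u)$ be the child face whose branch contains $T_u$. The set $W=\bigcup_{u\in U}\pi(u)$ consists of at least $d$ live points of $B$, and $W\subset h$ by (a).

If $\pi(u)$ is a face, then $T_v$ misses its branch exactly when $\pi(v)\not\subset\pi(u)$. In that case $\pi(u)$ lies on the bridge of $u$ and $v$. By the choice of $B$, at least one $v\in U$ has this property.

Let $A^*$ be the face formed by the $d$ lowest points of $W$. We choose $U'$ so as to force $A^*\subset h'$.

- If $A^*=\pi(u)$ for some $u\in U$, let $U'$ contain $u$ and some $v$ with $\pi(v)\not\subset\pi(u)$. Then (12) applies.
- Otherwise, for each $a\in A^*$ choose $u_a\in U$ with $a\in\pi(u_a)$, and let $U'$ contain these at most $d$ points. If $\pi(u_a)=\{a\}$, then $a\in U'$. If $\pi(u_a)$ is a face, it misses some $b\in A^*$. It then lies on the bridge of $u_a$ and $u_b$, and (12) gives $a\in h'$.

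The parent face of $B$, if there is one, consists of the $d$ lowest live points of $B$. So the points of $W\setminus A^*$ are born at $B$. They belong to $h$, and hence to $B^+$. Since they are higher than $A^*$ and $h'$ is closed, we get $W\subset h'$. Finally, (c) gives $U\subset h'$. ■

**Remark 12 (Nonlinear use of kernel values)** The same class defeats many rules that are not expansions. Fix $b\in\mathbb N$. Suppose that the prediction at $z$ is a fixed function of the signs of $b$ fixed polynomials of degree at most $b$. Their arguments are the values $k_p(x_{i_1},\dots,x_{i_r},z)$ and $b$ real parameters, which may be chosen with knowledge of the target.

Warren's theorem now applies to $bML$ polynomials in $(s+b)M$ variables. In place of (9) we get $e^{O(M\log L)}$, and the rest of the proof is unchanged. Since $b$ may depend on $m$, this covers nearest neighbor rules for every metric, and ReLU networks of any prescribed size applied to the kernel values.

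## 4 Conclusion

The generalized representer theorem allows any kernel and any cost, but every term of the solution is tied to a single training point. We have shown that this restriction alone can make learning impossible. For squared loss, a tame nondegenerate family needs exactly as many points per term as it has parameters. For classification error, one point per term fails already at VC dimension 2.

Both theorems concern the worst case over input distributions, and they do not conflict with universal consistency under a fixed distribution. The hard instances grow very quickly with the sample size, and we have not determined the true rate. The class in Theorem 10 is built for the purpose, and we do not know whether a semialgebraic class can take its place.
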